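# On the Sharp Learning-Time Exponent of Infinitely Wide Two-Layer Multi-scale Sine Networks in Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long a two-layer multi-scale neural network (MscaleDNN) takes to learn a frequency $\omega$ near a point $x$ of a bounded convex domain in $\mathbb R^d$. We assume a sine activation, Gaussian initialization, infinite width and a vanishing learning rate. We prove lower and upper bounds $e^{(1\mp\varepsilon)\Lambda(x,\omega)}$ for this time, up to factors polynomial in the largest scale $\alpha\ge1$ and the number of scales. The exponent $\Lambda$ is the value of an extremal problem for plurisubharmonic functions of the complex frequency. It is concave in $x$ and convex in $\omega$, and we compute it for balls and boxes in every dimension. We then test the error diffusion model of Wang, Yuan, Liu, Zhang and Cai, which assumes an infinite domain. For plane waves with $|\omega|\gg\alpha\sqrt{\log(2+\alpha)}$ and at most $\alpha+1$ scales, that model gives the logarithm of the learning time to leading order if and only if $|\omega|=o(\alpha^2)$. If moreover $|\omega|\gg\alpha^2$, this logarithm has order $|\omega|\log(|\omega|/\alpha^2)$, whereas the model predicts $|\omega|^2/(2\alpha^2)$.

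## 1. Introduction

Neural networks are now widely used to approximate functions and solutions of differential equations. A main obstacle is that gradient descent fits high frequencies much later than low ones, which is known as spectral bias [1, 2]. The MscaleDNN [3] counters this by feeding dilated copies of the input to parallel sub-networks.

Wang, Yuan, Liu, Zhang and Cai [4] explained its success through the neural tangent kernel (NTK) [5]. They derived the error equation of a two-layer sine MscaleDNN on a bounded domain, let the domain grow to $\mathbb R^d$, and obtained a diffusion equation in the frequency variable. Its coefficients decay like $e^{-|\omega|^2/(2\alpha^2)}$. In that model, doubling the largest scale divides the logarithm of the learning time of a high frequency by four. Related equations for Fourier feature networks appear in [6, 7], where the predictions also neglect the boundary.

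Less is known when the boundary is kept. Bounds on learning times have been proved for shallow ReLU networks [8] and for finite linear classes [9]. Basri et al. [10] found position-dependent learning times caused by a non-uniform data density. Widom [11] obtained the eigenvalue decay of a fixed, very smooth convolution kernel on an interval. Aggarwal and Alman [12] found a transition, analogous to the one below, in the degree needed to approximate $e^{-x}$ by polynomials. None of these results gives the time at which an MscaleDNN learns a given frequency at a given place.

In this paper, we remove the infinite-domain assumption of [4] and keep the others. We obtain three results:

i) On every bounded convex domain, the learning time has matching lower and upper exponents, uniformly in the frequency and the scales (Theorem 3.3). The exponent depends only on the largest scale, so no choice of the other scales improves it.

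ii) The exponent is concave in position, convex in frequency and additive over product domains (Proposition 3.5). It has an explicit parametric formula on balls and boxes (Theorem 4.2).

iii) For plane waves, under the growth conditions in the abstract, the diffusion model has the correct exponent exactly when $|\omega|=o(\alpha^2)$ (Theorem 4.3).

Our tools come from pluripotential theory. Plurisubharmonic functions were used to describe Fourier–Laplace transforms in [13], and polynomials on convex sets and weighted Bergman kernels in [14, 15]. Building band-limited functions from such a weight by Hörmander's theorem [16] is also an established technique; see [17]. We use it here together with a converse construction, which shows that it loses nothing in the exponent.

Section 2 recalls the error equation. Section 3 proves the bounds on the learning time. Section 4 computes the exponent and compares it with the diffusion model, and Section 5 concludes. Two calculations are left to the appendix.

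## 2. A review of the MscaleDNN and its error diffusion model

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with diameter $D$ and support function $h(y)=\sup_{x\in\Omega}x\cdot y$. The network of [4] is
$$\mathcal N_s(x)=\frac1{\sqrt{(s+1)n}}\sum_{j=0}^s\alpha_j^d\sum_{k=1}^n\sin(\alpha_j\theta_{jk}\cdot x+b_{jk}),$$
with independent standard normal initial parameters. We allow any positive scales with $\alpha:=\max_j\alpha_j\ge1$.

The network is trained by gradient flow on the squared $L^2(\Omega)$ loss. In the infinite-width limit, the error satisfies $\partial_t\eta=-T\eta$, where $T$ acts on $L^2(\Omega)$ with kernel [4, Section 3]
$$\sum_{j=0}^s\frac{\alpha_j^{2d}(1+\alpha_j^2\,x\cdot x')}{2(s+1)}\Big[e^{-\alpha_j^2|x-x'|^2/2}+e^{-2}e^{-\alpha_j^2|x+x'|^2/2}\Big].\tag{2.1}$$
All our results concern this linear equation. A component $\psi$ of the target contributes $-e^{-tT}\psi$ to the error. We study waves $\psi=fe_\omega$, where $e_\omega(x)=e^{i\omega\cdot x}$. Since the kernel is real, their real and imaginary parts evolve separately.

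We extend functions by zero and write
$$\hat g(\zeta)=(2\pi)^{-d/2}\int g(x)e^{-i\zeta\cdot x}dx,\qquad \zeta=\xi+iy\in\mathbb C^d .$$
Define
$$\mathcal E(g)=\int_{\mathbb R^d}|\hat g|^2e^{-|\xi|^2/(2\alpha^2)}d\xi,\qquad \mathcal E_1(g)=\int_{\mathbb R^d}\big(|\hat g|^2+|\nabla\hat g|^2\big)e^{-|\xi|^2/(2\alpha^2)}d\xi .$$
The first Gaussian in (2.1) has Fourier multiplier $(2\pi)^{d/2}\alpha_j^{-d}e^{-|\xi|^2/(2\alpha_j^2)}$. By Cauchy–Schwarz, the quadratic form of the second term is at most $e^{-2}$ times that of the first in modulus. Hence
$$\frac{c_d\,\alpha^d}{s+1}\,\mathcal E(g)\le\langle Tg,g\rangle\le C_d\,\alpha^{d+2}\mathcal E_1(g).\tag{2.2}$$

If $\Omega$ is replaced by $\mathbb R^d$, the real and imaginary parts of the transform of a real error satisfy the diffusion model
$$\partial_t\hat\eta^\pm=\nabla\cdot(A_s^\mp\nabla\hat\eta^\pm)-B_s^\pm\hat\eta^\pm$$
of [4], whose coefficients are sums of Gaussians. Its solution operator is $e^{-tT_\infty}$, where $T_\infty$ is obtained by closing the quadratic form of (2.1) on Schwartz functions. The bounds (2.2) hold for $T_\infty$ too.

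We abbreviate plurisubharmonic to psh and put $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. Three classical theorems will be used.

**(PW)** [18, Theorem 7.3.1]. An entire function is the transform of a smooth function supported in $\overline\Omega$ if and only if it is $O(\langle\zeta\rangle^{-N}e^{h(y)})$ for every $N$.

**(H)** [16, Theorem 4.4.2]. If $w$ is psh on $\mathbb C^d$, $\omega\in\mathbb R^d$ and $F_0\in C_c^\infty(\mathbb C^d)$, there is an entire $F$ with
$$\int_{\mathbb C^d}|F-F_0|^2e^{-2w}\langle\zeta-\omega\rangle^{-4}\le\int_{\mathbb C^d}|\bar\partial F_0|^2e^{-2w}.$$

**(K)** [19]. If $u(\tau,\theta)$ is psh on $\mathbb C^2$ and independent of $\operatorname{Re}\theta$, then $\inf_\theta u(\tau,\theta)$ is subharmonic in $\tau$ or identically $-\infty$.

## 3. Learning time of a two-layer MscaleDNN in a convex domain

### 3.1. An extremal problem in the complex frequency domain

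For $x\in\Omega$ and $\omega\in\mathbb R^d$, let $\mathcal U(x,\omega)$ be the set of psh functions $u$ on $\mathbb C^d$ such that
$$u(\zeta)\le h(y)\ \text{ everywhere},\qquad u(\zeta)\ge x\cdot y\ \text{ in some complex neighborhood of }\omega .$$
One may think of $u$ as $\log|\hat g|$. The first condition then says that $g$ is supported in $\overline\Omega$, and the second that $g$ contains the frequency $\omega$ at $x$. Define
$$J(u)=\inf_{\xi\in\mathbb R^d}\Big(\frac{|\xi|^2}{2\alpha^2}-2u(\xi)\Big),\qquad \Lambda(x,\omega)=\sup_{u\in\mathcal U(x,\omega)}J(u).\tag{3.1}$$

The class contains $h(y)$. Its members are nonpositive on $\mathbb R^d$ and vanish at $\omega$, so $0\le\Lambda\le|\omega|^2/(2\alpha^2)$. Convex combinations show that $\Lambda$ is concave in $x$. It increases with $\Omega$, and it is unchanged when $\Omega$ and $x$ are translated together.

Write $L=L_\Omega$ for $\Lambda$ when $\alpha=1$. The substitutions $\alpha^2u(\zeta/\alpha^2)$ and $\beta^2u(\zeta/\beta)$ give
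$$\Lambda(x,\omega)=\alpha^2L_\Omega(x,\omega/\alpha^2),\qquad L_{\beta\Omega}(\beta x,\beta z)=\beta^2L_\Omega(x,z).\tag{3.2}$$
Suppose $0\in\Omega$, and let $\Pi$ be the orthogonal projection onto a subspace $E$ containing $z$. Composing competitors with $\Pi$, and restricting competitors to $E+iE$, gives
$$L_{\Omega\cap E}(0,z)\le L_\Omega(0,z)\le L_{\Pi\Omega}(0,z).\tag{3.3}$$

### 3.2. Energy estimates for a wave packet

In this subsection, fix a ball $B(x,r)\subset\Omega$, numbers $0<\delta<1/4$ and $\gamma>0$, and $\phi\in L^2$ supported in $B(x,\delta r/2)$. Constants may depend on these data and on $\Omega$, but not on $\alpha$ or $\omega$.

In both proofs we translate $x$ to $0$. This preserves $\mathcal E$ and changes $\mathcal E_1$ by a bounded factor. Then $r|y|\le h(y)\le D|y|$. We put $\lambda=\delta r/2$.

**Lemma 3.1.** *For all $\alpha\ge1$ and $\omega\in\mathbb R^d$, there is $g\in L^2(\Omega)$ with*
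$$\|g-\phi e_\omega\|\le\gamma,\qquad \mathcal E_1(g)\le Ce^{-(1-3\delta)\Lambda(x,\omega)}.$$

*Proof.* By approximation, assume $\phi\in C_c^\infty(B(0,\lambda))$. Choose a mollifier $\mu\in C_c^\infty(B(0,\delta r))$ with $\|\mu*\phi-\phi\|\le\gamma/2$. Choose $u\in\mathcal U(0,\omega)$ with $\ell:=J(u)\ge\Lambda-1$. For a number $\rho\ge1$ to be fixed later, set
$$u_1(\zeta)=\max_{\xi'\in\mathbb R^d,\ |\xi'|\le2\rho}u(\zeta+\xi'),\qquad w=(1-2\delta)u_1+\delta h(y).$$
Both functions are psh, and $w\le(1-\delta)h(y)$.

*Step 1: a lower bound for $w$.* Let $c_0=\frac12\sqrt{\lambda/D}$. We claim that
$$w(\zeta)\ge\lambda|y|\qquad\text{for }|\zeta-\omega|\le c_0\rho.\tag{3.4}$$
It suffices to prove $u_1(\zeta)\ge-\lambda|y|$ there. For $y=0$ this follows from $u(\omega)=0$.

Suppose it fails at a point with $y\ne0$. Consider $v(p+iq)=u(\omega+(p+iq)y/|y|)$ on the rectangle $|p|\le\rho$, $0\le q\le|y|$. We have $v\le-\lambda|y|$ on the top side and $v\le Dq$ throughout. Thus $v$ is bounded above on all four sides by the harmonic polynomial
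$$q\big[-\lambda+D\rho^{-2}(3p^2-q^2+|y|^2)\big].$$
The maximum principle gives $v(iq)\le q(-\lambda+Dc_0^2)<0$ for $0<q\le|y|$. This contradicts $u\ge0$ near $\omega$.

*Step 2: an upper bound for $w$.* Let $\xi'$ be real and $|y|\le1$. The function $\tau\mapsto u(\xi'+\tau y)-D\operatorname{Im}\tau$ is subharmonic, or identically $-\infty$, and it is nonpositive in the closed upper half-plane. Choose $p_0$ with $\frac2\pi\arctan p_0=1-\delta$. Poisson's inequality gives
$$u(\xi'+iy)\le D+\int_{-p_0}^{p_0}\frac{u(\xi'+py)}{\pi(1+p^2)}\,dp\le D+(1-\delta)\Big[\frac{(|\xi'|+p_0)^2}{4\alpha^2}-\frac\ell2\Big].$$
We now use the elementary inequality
$$(1-\delta)(A+B)^2\le A^2+B^2/\delta.\tag{3.5}$$
Since $\alpha\ge1$ and $\ell\ge0$, we obtain for real $\xi$
$$\sup_{|\zeta-\xi|\le1}w(\zeta)\le\frac{|\xi|^2}{4\alpha^2}-(1-3\delta)\frac\ell2+C_\rho.\tag{3.6}$$

*Step 3: construction of $g$.* Let $\Psi(\zeta)=\hat\phi(\zeta-\omega)$, so that $|\Psi|\le C_N\langle\zeta-\omega\rangle^{-N}e^{\lambda|y|}$. Take a smooth cutoff $0\le\chi\le1$ supported in $|\zeta-\omega|\le c_0\rho$, equal to $1$ on $|\zeta-\omega|\le c_0\rho/2$, with $|\bar\partial\chi|\le C/\rho$.

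By (3.4), $\int|\Psi\,\bar\partial\chi|^2e^{-2w}\le C\rho^{-2}$. Applying (H) to $F_0=\chi\Psi$ gives an entire $F$ with
$$\int\frac{|F|^2e^{-2w}}{\langle\zeta-\omega\rangle^4}\le C,\qquad \int\frac{|F-\Psi|^2e^{-2(1-\delta)h(y)}}{\langle\zeta-\omega\rangle^4}\le\frac C{\rho^2},$$
where $C$ is independent of $\rho$. The second bound also uses the decay of $(1-\chi)\Psi$. Interior estimates for holomorphic functions on unit balls yield
$$|F-\Psi|(\zeta)\le\frac C\rho\langle\zeta-\omega\rangle^2e^{(1-\delta)h(y)},\qquad (|F|+|\nabla F|)(\xi)\le C\langle\xi-\omega\rangle^2\sup_{|\zeta-\xi|\le1}e^{w(\zeta)}.\tag{3.7}$$

Define $\hat g(\zeta)=(2\pi)^{d/2}\hat\mu(\zeta-\omega)F(\zeta)$. Since $(1-\delta)h(y)+\delta r|y|\le h(y)$, (PW) shows that $g$ is supported in $\overline\Omega$. The first bound in (3.7) gives $\|g-(\mu*\phi)e_\omega\|\le C/\rho$. Fix $\rho$ so that this is at most $\gamma/2$. The second bound, (3.6) and the decay of $\hat\mu$ and $\nabla\hat\mu$ give $\mathcal E_1(g)\le Ce^{-(1-3\delta)\ell}$. ∎

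Conversely, every function correlated with the packet produces a competitor in (3.1).

**Lemma 3.2.** *Let $\alpha\ge1$ and $\omega\in\mathbb R^d$. If $g\in L^2(\Omega)$ satisfies $\|g\|\le1$ and $|\langle g,\phi e_\omega\rangle|\ge\gamma$, then*
$$\mathcal E(g)\ge C^{-1}e^{-\Lambda(x,\omega)/(1-\delta)}.$$

*Proof.* Put $C_0=\log(2\|\phi\|/\gamma)>0$ and $M=(C_0+2)/\lambda$. For every $y\in\mathbb R^d$, Plancherel's theorem gives
$$\langle g,\phi e_\omega\rangle=\int\hat g(\xi+iy)\,\overline{\hat\phi(\xi-\omega-iy)}\,d\xi,$$
together with $\|\hat g(\cdot+iy)\|\le e^{h(y)}$ and $\|\hat\phi(\cdot-iy)\|\le\|\phi\|e^{\lambda|y|}$.

The family $\{\hat\phi(\cdot-iy):|y|\le M\}$ is compact in $L^2$. Hence, for a large $\rho$ independent of $g$ and $\omega$, the region $|\xi-\omega|>\rho$ contributes at most $\gamma/2$ to the integral. It follows that
$$\|\hat g(\cdot+iy)\|_{L^2(B(\omega,\rho))}\ge e^{-C_0-\lambda|y|},\qquad|y|\le M.\tag{3.8}$$

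Define
$$u_0(\zeta)=\frac12\log\int_{|\xi'|\le2\rho}|\hat g(\zeta+\xi')|^2d\xi',\qquad u_1=(1-\delta)u_0+\delta h(y).$$
The function $u_0$ is the logarithm of the norm of a nonvanishing entire function with values in a Hilbert space. Therefore $u_0$ and $u_1$ are continuous and psh. Both are at most $h(y)$. By (3.8),
$$u_1\ge-C_0+\lambda|y|\qquad\text{on }\mathcal B=\{|\xi-\omega|\le\rho,\ |y|\le M\}.$$

It remains to remove the loss $C_0$ near $\omega$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes near $0$ and equals $1$ for $|\xi|\ge1$. Set
$$u_2(\zeta)=\frac{|y|^2}{M^2}-(C_0+2)\,\chi\Big(\frac{\xi-\omega}\rho\Big).$$
Its Levi matrix is $\frac14[2M^{-2}I-(C_0+2)\rho^{-2}\nabla^2\chi]$, so $u_2$ is psh if $\rho$ was chosen large enough.

On $\mathcal B$ we have $u_2\le|y|/M\le h(y)$. We also have $u_2<u_1$ on $\partial\mathcal B$: where $|y|=M$, $u_2\le1<2\le u_1$, and where $|\xi-\omega|=\rho$, $u_2\le-C_0-1<u_1$. Hence the function $u$ equal to $\max(u_1,u_2)$ on $\mathcal B$ and to $u_1$ elsewhere is psh. It belongs to $\mathcal U(0,\omega)$, because $u_2\ge0$ near $\omega$.

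For real $\xi$,
$$u(\xi)\le(1-\delta)u_0(\xi)+C_0,\qquad 2u_0(\xi)\le\log\mathcal E(g)+\frac{(|\xi|+2\rho)^2}{2\alpha^2}.$$
By (3.5), $\Lambda\ge J(u)\ge-(1-\delta)\log\mathcal E(g)-2\rho^2/\delta-2C_0$. ∎

### 3.3. Lower and upper bounds for the learning time

**Theorem 3.3 (Learning time).** *Let $\Omega$ be bounded, open and convex, $f\in L^2(\Omega)$ and $0<\varepsilon<1$. There is $C=C(\Omega,f,\varepsilon)$ with the following property. For all scales with $\alpha\ge1$, all $\omega\in\mathbb R^d$ and all $t>0$, the sets*
$$S_0=\{x\in\Omega:\ t\le C^{-1}\alpha^{-d-2}e^{(1-\varepsilon)\Lambda(x,\omega)}\},$$
$$S_1=\{x\in\Omega:\ t\ge C(s+1)\alpha^{-d}e^{(1+\varepsilon)\Lambda(x,\omega)}\}$$
*satisfy*
$$\|(I-e^{-tT})(1_{S_0}fe_\omega)\|\le\varepsilon,\qquad\|e^{-tT}(1_{S_1}fe_\omega)\|\le\varepsilon .$$

Thus the wave is still unlearned on $S_0$ and has been learned on $S_1$.

*Proof.* Put $\delta=\varepsilon/4$. For $0<r<1$, divide $\mathbb R^d$ into cubes of diameter $\delta r/2$. Let $\mathcal Q$ be the finite family of cubes whose centers satisfy $B(x_Q,r)\subset\Omega$.

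Since $\Lambda$ is concave in $x$, the sets $S_0$ and $\Omega\setminus S_1$ are convex. The $2r$-neighborhood of the boundary of any convex subset of $\Omega$ has volume at most $C_\Omega r$. So each $S_i$ differs in measure by $O(r)$ from the union of the cubes of $\mathcal Q$ centered in it. Fix $r$ so small that this replacement changes $1_{S_i}f$ by at most $\varepsilon/2$ in norm. It now suffices to prove each estimate for $\psi=1_Qfe_\omega$, with error $\varepsilon'=\varepsilon/(2\,\#\mathcal Q)$.

Suppose $x_Q\in S_0$. Take $g$ from Lemma 3.1 with $\gamma=\varepsilon'/2$. Since $(1-e^{-a})^2\le a$ for $a\ge0$,
$$\|(I-e^{-tT})\psi\|\le\varepsilon'/2+(t\langle Tg,g\rangle)^{1/2}.$$
By (2.2), this is at most $\varepsilon'$ when $C$ is large.

Suppose $x_Q\in S_1$ and $\|e^{-tT}\psi\|>\varepsilon'$. Then $g=e^{-2tT}\psi/\|e^{-tT}\psi\|$ satisfies $\|g\|\le1$, $\langle g,\psi\rangle>\varepsilon'$ and $t\langle Tg,g\rangle\le1$. Lemma 3.2 and (2.2) give
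$$t\le C'(s+1)\alpha^{-d}e^{(1+\varepsilon)\Lambda(x_Q,\omega)}.$$
This is impossible when $C>C'$. ∎

**Corollary 3.4 (Convex learning front).** *Fix $f\in L^2(\Omega)$, $z\in\mathbb R^d$ and $\ell>0$ with $\ell\ne\sup_xL(x,z)$. Let $\alpha\to\infty$ with $\log(s+1)=o(\alpha^2)$, $\omega=\alpha^2z$ and $t=e^{\alpha^2\ell}$. Then*
$$\|e^{-tT}(fe_\omega)-1_{\{L(\cdot,z)>\ell\}}fe_\omega\|\to0 .$$

*Proof.* The set $\{L(\cdot,z)=\ell\}$ is empty or lies in the boundary of the convex set $\{L(\cdot,z)>\ell\}$, so it has measure zero. By (3.2), the sets $S_0$ and $S_1$ converge in measure to $\{L>\ell\}$ and $\{L<\ell\}$ when first $\alpha\to\infty$ and then $\varepsilon\to0$. Apply Theorem 3.3 and $\|e^{-tT}\|\le1$. ∎

The two lemmas also give properties of $L$ that are not apparent from its definition.

**Proposition 3.5.** *For bounded open convex sets $\Omega_1,\Omega_2$,*
$$L_{\Omega_1\times\Omega_2}\big((x_1,x_2),(z_1,z_2)\big)=L_{\Omega_1}(x_1,z_1)+L_{\Omega_2}(x_2,z_2).\tag{3.9}$$
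*Moreover, $L_\Omega(x,z)$ is concave in $x$, convex in $z$ and jointly continuous.*

*Proof.* Adding competitors gives "$\ge$" in (3.9).

For the converse, let $G_i$ be the operator on $L^2(\Omega_i)$ with quadratic form $\mathcal E$. The operator for the product domain is $G_1\otimes G_2$. Fix $\delta$ and unit vectors $\phi_i$ supported close enough to $x_i$ for the lemmas to apply. Put $\psi_i=\phi_ie_{\alpha^2z_i}$.

By Lemma 3.2 with $\gamma=1/4$, the spectral projection of $\psi_i$ onto $\{G_i<\mu_i\}$ has norm below $1/4$, where
$$\mu_i=C^{-1}e^{-\alpha^2L_{\Omega_i}(x_i,z_i)/(1-\delta)}.$$
So the projection of $\psi_1\otimes\psi_2$ onto $\{G_1\otimes G_2\ge\mu_1\mu_2\}$ has norm at least $15/16$. Every $g$ within $1/4$ of $\psi_1\otimes\psi_2$ therefore has $\mathcal E(g)\ge\mu_1\mu_2/4$. Compare this with Lemma 3.1, and let $\alpha\to\infty$ and then $\delta\to0$. This gives "$\le$".

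Next, let $u\in\mathcal U(x,\frac{z_1+z_2}2)$. The function $2u(\frac{\zeta_1+\zeta_2}2)$ is a competitor for $\Omega\times\Omega$ at $((x,x),(z_1,z_2))$, with value at least $2J(u)$. By (3.9),
$$2L\Big(x,\frac{z_1+z_2}2\Big)\le L(x,z_1)+L(x,z_2).$$
Since $L$ is locally bounded, it is convex in $z$. A finite concave-convex function on a product of open convex sets is continuous [20, Theorem 35.1]. ∎

## 4. Spectral bias analysis using the learning-time exponent

### 4.1. Explicit exponent for balls and boxes

For $0\le v_1<v_2<v_3$, let
$$R(v)=\sqrt{(v-v_1)(v-v_2)(v-v_3)},\qquad d\nu(p)=\frac{p\,dp}{2\pi|R(p)|}.$$
We take $R$ holomorphic off the cuts $[v_1,v_2]\cup[v_3,\infty)$ and positive on the upper side of $(v_3,\infty)$. Call the triple *admissible* if $\int_{v_1}^{v_2}d\nu=1$. For an admissible triple, define
$$Y(v)=-iR(v)\int_{v_1}^{v_2}\frac{d\nu(p)}{v-p},\qquad m=Y(0),\qquad \ell=\frac{v_2}2+\int_{v_2}^{v_3}\frac{Y(v)}v\,dv.\tag{4.1}$$

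Cauchy's formula for $v/R(v)$, with the contour collapsed onto the cuts, gives a second representation,
$$Y(v)=\frac v2+iR(v)\int_{v_3}^\infty\frac{d\nu(p)}{p-v}.\tag{4.2}$$
The two formulas show that $Y$ is continuous in the closed upper half-plane, with the following boundary values.

| Interval | $R/\lvert R\rvert$ | $Y$ |
|---|---|---|
| $v<v_1$ | $-i$ | real, $Y>\max(0,v/2)$ |
| $v_1<v<v_2$ | $-1$ | $\operatorname{Re}Y=v/2$, $\operatorname{Im}Y<0$ |
| $v_2<v<v_3$ | $i$ | real, $0<Y<v/2$ |
| $v>v_3$ | $1$ | $\operatorname{Re}Y=0$, $\operatorname{Im}Y<0$ |

If $v_1=0$, then $Y=O(|v|^{1/2})$ near zero and $m=0$. Otherwise $m>0$.

Define
$$H(v)=\operatorname{Re}\int_{v_3}^v\frac{Y(p)-m}{2p}\,dp-\frac m2\log v_3\quad(\operatorname{Im}v\ge0),\qquad H(\bar v)=H(v).$$
This function is continuous, and it is harmonic off the cuts. On the cuts its upward derivative is $-\operatorname{Im}Y/(2v)\ge0$, so $H$ is subharmonic on $\mathbb C$. Put $U(\tau)=H(\tau^2)+m\log|\tau|$.

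**Lemma 4.1.** *$U$ is the largest subharmonic function $V$ on $\mathbb C$ with*
$$V(\tau)\le|\operatorname{Im}\tau|,\qquad V(p)\le\frac{p^2}4-\frac\ell2\ \ (p\in\mathbb R),\qquad V(\tau)\le m\log|\tau|+O(1)\ \ (\tau\to0).\tag{4.3}$$
*For $p>0$, we have $U(p)=0$ exactly when $p^2\ge v_3$. At these points the upward derivative of $U$ is $|Y(p^2)|/p$.*

*Proof.* For $v>0$, the derivative of $U(\sqrt v)$ is $\operatorname{Re}Y(v)/(2v)$. The table and the definition of $\ell$ show that:

- $U(p)=0$ for $p^2\ge v_3$;
- $U(p)=p^2/4-\ell/2<0$ for $v_1\le p^2\le v_2$;
- $U(p)<\min(0,p^2/4-\ell/2)$ at all other real points.

In the upper half-plane, $2\partial_\tau U=Y(\tau^2)/\tau$. This gives the stated derivative. It also gives $2\partial_\tau U=-i+O(|\tau|^{-2})$, and hence $U=|\operatorname{Im}\tau|+o(1)$, at infinity. The maximum principle yields $U\le|\operatorname{Im}\tau|$, so $U$ satisfies (4.3).

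Let $V$ satisfy (4.3), and let $\Sigma$ be the set of real $p$ with $p^2$ in the cuts. The function $V-U$ is subharmonic and bounded above on $\mathbb C\setminus(\Sigma\cup\{0\})$. Its upper limits on $\Sigma$ are nonpositive. The maximum principle, with the exceptional points $0$ and $\infty$, gives $V\le U$. ∎

Write $|x\wedge z|=(|x|^2|z|^2-(x\cdot z)^2)^{1/2}$.

**Theorem 4.2 (Ball).** *Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge1$. For each $x\in\Omega$ and $z\ne0$, there is an admissible triple with*
$$v_3\le|z|^2,\qquad Y(0)=|x\wedge z|,\qquad|Y(|z|^2)|=|x\cdot z|.\tag{4.4}$$
*For any such triple, $L(x,z)$ equals the number $\ell$ in (4.1).*

*Proof.* Existence of the triple is shown in Appendix A. By (3.3) and translation invariance, it suffices to take $d=2$, since central sections and projections of a ball coincide. After an orthogonal change of coordinates, $z=(|z|,0)$ and $x_2|z|=m$. We keep the triple fixed and prove two statements for points $(x,z)$ of this form.

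*(a) If $|z|^2>v_3$ and $|x_1||z|\le|Y(|z|^2)|$, then $L(x,z)\ge\ell$.*

Consider the psh function
$$u(\zeta)=H(\zeta_1^2+\zeta_2^2)+m\log|\zeta_1-i\zeta_2|.$$
For real $\xi$ it equals $U(|\xi|)$. Thus $u\le0$ on $\mathbb R^2$ and $J(u)\ge\ell$.

Put $\tau=\sqrt{\zeta_1^2+\zeta_2^2}$. Since $|\operatorname{Im}\tau|\le|y|$, we have $u\le|y|+C\log(2+|\zeta|)$. The Phragmén–Lindelöf principle on the lines $\xi+\mathbb Cy$ improves this to $u\le|y|$.

Near $z$, choose $\tau$ close to $|z|$. The smooth functions $\operatorname{Im}\tau$ and $\log|(\zeta_1-i\zeta_2)/\tau|$ vanish for $y=0$. As $\zeta\to z$, they equal $y_1+o(|y|)$ and $y_2/|z|+o(|y|)$. Hence
$$u(\zeta)=\frac{|Y(|z|^2)|}{|z|}|y_1|+x_2y_2+o(|y|)\ge x\cdot y-o(|y|).$$
Because $|x|<1$, the function $(1-\delta)u+\delta|y|$ lies in $\mathcal U(x,z)$ for every $0<\delta<1$. Its value is at least $(1-\delta)\ell$. This proves (a).

*(b) If $L(x,z)>\ell$, then $|z|^2\ge v_3$ and $|x_1||z|\le|Y(|z|^2)|$.*

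Mixing a competitor with a small multiple of $|y|$, we find $u\in\mathcal U(x,z)$ with $J(u)\ge\ell$ and $u\ge x\cdot y+c|y|$ near $z$, for some $c>0$. Set
$$\tilde u(\tau,\theta)=\max_{\theta'\in[0,2\pi]}u\big(\tau\cos(\theta+\theta'),\tau\sin(\theta+\theta')\big)-m\operatorname{Im}\theta,\qquad V(\tau)=\inf_{\sigma\in\mathbb R}\tilde u(\tau,i\sigma).$$
The function $\tilde u$ is psh and independent of $\operatorname{Re}\theta$. It is therefore convex in $\sigma$, and (K) applies. The choice $\sigma=0$ gives the first two bounds in (4.3). For $0<|\tau|<1$, the choice $\sigma=-\log|\tau|$ gives $V\le1+m\log|\tau|$. Thus $V\le U$ by Lemma 4.1.

Take $\tau=|z|+iq$, $\theta=i\sigma$ and $\theta'=0$. The argument of $u$ then has imaginary part $(q\cosh\sigma,|z|\sinh\sigma)$. For a small fixed $\sigma_0>0$, it follows that
$$\tilde u(\tau,i\sigma)\ge x_1q+\tfrac c2|z||\sigma|,\qquad|q|,|\sigma|\le\sigma_0.$$
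Also $\tilde u(\tau,0)\le|q|$. By convexity, when $|q|$ is small the infimum defining $V(\tau)$ is attained in $[-\sigma_0,\sigma_0]$. Hence $U(|z|+iq)\ge x_1q$ for all small real $q$. Lemma 4.1 now gives (b).

A point satisfying (4.4) is a limit of points covered by (a). It is also a limit of points with larger $|x_1|$, at which (b) gives $L\le\ell$. Continuity of $L$ completes the proof. ∎

**The interval and boxes.** For $d=1$, we have $v_1=0$. Write $v_2=a^2$, $v_3=b^2$ and $k=a/b$. Let $K,E$ be the complete elliptic integrals of modulus $k$, and $K',E'$ those of modulus $\sqrt{1-k^2}$. Appendix A shows that admissibility and (4.1) become
$$b=\frac\pi{K-E},\qquad\ell=\Phi(b):=b\Big(\frac{k^2KK'}{K-E}-E'\Big).\tag{4.5}$$
In particular, $L_{(-1,1)}(0,z)=\Phi(|z|)$. Formulas (3.2) and (3.9) extend the interval formula to every box. On the cube used in [4],
$$\Lambda(x,\omega)=\alpha^2\sum_{i=1}^dL_{(-1,1)}(x_i,\omega_i/\alpha^2).$$

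As $k$ increases from $0$ to $1$, $b$ decreases from $\infty$ to $0$. The table gives $a^2/2<\ell<b^2/2$. As $k\to0$, we have the standard expansions
$$K-E=\tfrac\pi4k^2(1+O(k^2)),\qquad K'=\log\tfrac4k+O(k^2|\log k|),\qquad E'=1+O(k^2|\log k|).$$
Therefore $0<\Phi(b)<b^2/2$ for all $b>0$, and
$$\Phi(b)\sim\frac{b^2}2\quad(b\to0),\qquad\Phi(b)=b\log\frac{4b}e+O(\log b)\quad(b\to\infty).\tag{4.6}$$

Admissibility also implies $a^2\le4b$. For fixed $|x|<1$ and $|z|\to\infty$, condition (4.4) then reads $x^2z^2=(z^2-b^2)(1+O(1/|z|))$. Thus $b=|z|\sqrt{1-x^2}+O(1)$, and
$$L_{(-1,1)}(x,z)\sim\sqrt{1-x^2}\,|z|\log|z|.\tag{4.7}$$

### 4.2. Range of validity of the diffusion model

Fix $0<\kappa<1$. Let $t_\kappa$ be the first time at which $\|e^{-tT}e_\omega\|^2\le\kappa|\Omega|$. Let $t_\kappa^{\rm diff}$ be the corresponding time for the diffusion model $e^{-tT_\infty}(1_\Omega e_\omega)$. Define
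$$P(\ell)=\frac{|\{x\in\Omega:\Lambda(x,\omega)>\ell\}|}{|\Omega|},\qquad\Lambda_\kappa=\min\{\ell\ge0:P(\ell)\le\kappa\}.$$

**Theorem 4.3.** *Fix a bounded open convex $\Omega$ and $\kappa\in(0,1)$. Consider any sequence of networks and frequencies with $\alpha\ge1$, $s\le\alpha$ and*
$$\frac{|\omega|^2}{\alpha^2\log(2+\alpha)}\to\infty .$$
*Then*
$$\log t_\kappa\sim\Lambda_\kappa,\qquad\log t_\kappa^{\rm diff}\sim\frac{|\omega|^2}{2\alpha^2}.$$
*The ratio of these logarithms tends to $1$ if and only if $|\omega|/\alpha^2\to0$. If $|\omega|/\alpha^2\to\infty$, then $\log t_\kappa\asymp|\omega|\log(|\omega|/\alpha^2)$, and for $\Omega=(-1,1)$,*
$$\log t_\kappa\sim\sqrt{1-\kappa^2}\,|\omega|\log(|\omega|/\alpha^2).\tag{4.8}$$

*Proof.* Choose $r>0$ so that the points at distance at least $r$ from $\partial\Omega$ fill more than a fraction $\kappa$ of $\Omega$. Put $z=\omega/\alpha^2$. At each point of $\Omega$, apply (3.3) to the line in the direction $z$. With (3.2) and monotonicity in the domain, this gives
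$$\alpha^2r^2\Phi(|z|/r)\le\Lambda_\kappa\le\alpha^2D^2\Phi(|z|/D).\tag{4.9}$$
By (4.6), $\Lambda_\kappa\ge c\min(|\omega|^2/\alpha^2,|\omega|)$. Hence $\Lambda_\kappa/\log(2+\alpha)\to\infty$.

Fix $0<\theta<1$. Since $\Lambda$ is nonnegative and concave in $x$, the Brunn–Minkowski inequality gives
$$P(\theta\ell)^{1/d}\ge\theta P(\ell)^{1/d}+1-\theta\qquad\text{whenever }P(\ell)>0.$$
Consequently $P(\Lambda_\kappa/\theta)\le\kappa-c$ and $P(\theta^2\Lambda_\kappa)\ge\kappa+c$, for some $c=c(\theta,\kappa,d)>0$.

Apply Theorem 3.3 with $f=1$ and a small $\varepsilon<1-\theta$. It yields
$$\|e^{-tT}e_\omega\|\le|\Omega\setminus S_1|^{1/2}+\varepsilon,\qquad|S_0|^{1/2}\|e^{-tT}e_\omega\|\ge|S_0|-\varepsilon|\Omega|^{1/2}.$$
The second bound comes from pairing with $1_{S_0}e_\omega$. At $\log t=\theta^{-3}\Lambda_\kappa$, the set $S_1$ eventually contains $\{\Lambda\le\Lambda_\kappa/\theta\}$. At $\log t=\theta^4\Lambda_\kappa$, the set $S_0$ eventually contains $\{\Lambda>\theta^2\Lambda_\kappa\}$. Since the error norm decreases in time, we eventually have
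$$\theta^4\Lambda_\kappa\le\log t_\kappa\le\theta^{-3}\Lambda_\kappa .$$
Letting $\theta\to1$ proves the first asymptotic formula.

For the diffusion model, put $\ell_0=|\omega|^2/(2\alpha^2)$. Approximate $1_\Omega$ in $L^2$ by a fixed Schwartz function $\phi$ whose transform has compact support. Since $|\omega|\to\infty$, the weight in $\mathcal E$ equals $e^{-(1+o(1))\ell_0}$ on the support of $\hat\phi(\cdot-\omega)$. Thus
$$\mathcal E_1(\phi e_\omega)\le e^{-(1+o(1))\ell_0},\qquad|\langle g,\phi e_\omega\rangle|^2\le e^{(1+o(1))\ell_0}\mathcal E(g)\quad(g\in L^2(\mathbb R^d)).$$
Use these bounds in place of Lemmas 3.1 and 3.2 in the last two paragraphs of the proof of Theorem 3.3. They show that $(I-e^{-tT_\infty})(\phi e_\omega)\to0$ at $\log t=\theta\ell_0$, and that $e^{-tT_\infty}(\phi e_\omega)\to0$ at $\log t=\ell_0/\theta$. Hence $\log t_\kappa^{\rm diff}\sim\ell_0$.

The function $2\Phi(b)/b^2$ is continuous and less than $1$. It tends to $1$ at zero and to $0$ at infinity. So (4.9) and (4.6) give the statements about the ratio and the order of growth. On the interval, $\Lambda$ is even and concave in $x$, so $\Lambda_\kappa=\Lambda(\kappa,\omega)$. Now (4.7) gives (4.8). ∎

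In the range $|\omega|\gg\alpha^2$, the diffusion model therefore overstates both the learning time and the benefit of a further scale. By (4.8), doubling $\alpha$ changes $\log t_\kappa$ on the interval by a factor $1+o(1)$, while the model predicts a factor $1/4$.

**Example.** Tests 2 and 3 of [4] use the angular frequency $\omega=5.8\pi$ on $(-1,1)$. For the MscaleDNN with $\alpha=8$, formula (4.5) shows that $\Lambda(0,\omega)$ and $\omega^2/(2\alpha^2)$ have relative difference below $10^{-9}$. For the single-scale network with $\alpha=1$, they are about $58$ and $166$. These numbers compare the exponents only, since we have not estimated the constants in Theorem 3.3.

## 5. Conclusion and future work

For the infinite-width gradient flow of a two-layer sine MscaleDNN, we have found the exponent of the learning time at every point of a bounded convex domain. It is set by the largest scale and the shape of the domain. In the scaling of Corollary 3.4, the error at a given frequency survives on a shrinking convex set. Under the assumptions of Theorem 4.3, the diffusion model gives the correct exponent precisely when the frequency is small compared with the square of the largest scale.

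We have not treated finite width, deeper networks or non-convex domains. It also remains to replace the factors $e^{\pm\varepsilon\Lambda}$ in Theorem 3.3 by sharper ones, which would determine the width of the learning front.

## Appendix A. Existence of the parameters and the formula for the interval

**Existence in Theorem 4.2.** Put $\vartheta=v_1/v_2$ and substitute $p=v_2(\vartheta+(1-\vartheta)\sin^2\varphi)$. Then
$$d\nu=\frac{p\,d\varphi}{\pi\sqrt{v_3-p}},\qquad0<\varphi<\frac\pi2,$$
which also makes sense for $\vartheta=1$. For fixed $\vartheta\in[0,1]$ and $v_3>0$, the total mass increases strictly from $0$ to $\infty$ as $v_2$ runs through $(0,v_3)$. Admissibility therefore determines $v_2$ as a continuous function of $(\vartheta,v_3)$.

The map $\Gamma(\vartheta,v_3)=(|Y(|z|^2)|,\,Y(0))$ is continuous on $[0,1]\times(0,|z|^2]$. Both $p$ and $(v_3-p)^{-1/2}$ are nondecreasing in $\varphi$, so Chebyshev's integral inequality gives
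$$Y(0)=\sqrt{v_1v_2v_3}\int_0^{\pi/2}\frac{d\varphi}{\pi\sqrt{v_3-p}}\le\frac{2\sqrt{v_1v_2v_3}}{v_1+v_2}\le\sqrt{v_3}.$$
Thus $\Gamma$ extends continuously to the side $v_3=0$, with the constant value $(|z|,0)$. On the other three sides:

- $\vartheta=0$ is mapped into the first coordinate axis;
- $v_3=|z|^2$ is mapped into the second coordinate axis;
- $\vartheta=1$ is mapped onto the arc $(\sqrt{|z|^2-v_3},\sqrt{v_3})$.

The image of the boundary winds once around each interior point of the quarter disc of radius $|z|$. The compact image of $\Gamma$ therefore contains the closed quarter disc. The point $(|x\cdot z|,|x\wedge z|)$ has norm $|x||z|<|z|$, so its preimages have $\vartheta<1$ and $v_3>0$. This proves (4.4).

**Proof of (4.5).** Let $(v_1,v_2,v_3)=(0,a^2,b^2)$. The substitution $p=a^2\sin^2\varphi$ gives
$$\int_0^{a^2}d\nu=\frac{b(K-E)}\pi,\qquad\int_0^{a^2}\frac{dp}{|R(p)|}=\frac{2K}b .$$
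The first identity gives the formula for $b$.

Put $Z=Y/v$. By (4.1) and (4.2), $RZ'$ is meromorphic in $\mathbb C$, with at most a simple pole at zero and no other pole. Expanding (4.1) at infinity then gives
$$RZ'=\frac i2\Big(1-\frac cv\Big),\qquad c=2(a^2+b^2)-3\int_0^{a^2}p\,d\nu .$$
The identity $\int_0^{a^2}(R^2)'/|R|\,dp=0$ shows that $c=a^2bK/\pi$. Finally, $Z(a^2)=1/2$ and $Z(b^2)=0$. Integrating by parts in (4.1), we obtain
$$\ell=-\int_{a^2}^{b^2}vZ'\,dv=\int_a^b\frac{(c-p^2)\,dp}{\sqrt{(p^2-a^2)(b^2-p^2)}}=\frac cbK'-bE',$$
which is (4.5).

## References

[1] N. Rahaman et al., On the spectral bias of neural networks, ICML, 2019.

[2] Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao and Z. Ma, Frequency principle: Fourier analysis sheds light on deep neural networks, Commun. Comput. Phys. 28 (2020).

[3] Z. Liu, W. Cai and Z.-Q. J. Xu, Multi-scale deep neural network (MscaleDNN) for solving Poisson–Boltzmann equation in complex domains, Commun. Comput. Phys. 28 (2020).

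[4] B. Wang, H. Yuan, L. Liu, W. Zhang and W. Cai, On spectral bias reduction of multi-scale neural networks for regression problems, arXiv:2212.03416.

[5] A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS, 2018.

[6] J. Molina, M. Petrache, F. Sahli Costabal and M. Courdurier, Understanding the dynamics of the frequency bias in neural networks, arXiv:2405.14957.

[7] J. Molina, P. Perdikaris, M. Petrache, M. Courdurier and F. Sahli Costabal, Operator-informed initialization for Fourier features physics-informed neural networks, arXiv:2610.03378.

[8] S. Zhang, H. Zhao, Y. Zhong and H. Zhou, Why shallow networks struggle to approximate and learn high frequencies, Inf. Inference 14 (2025).

[9] Y. Wang and Y. Gu, General frequency principle for linear approximation classes, arXiv:2610.41179.

[10] R. Basri, M. Galun, A. Geifman, D. Jacobs, Y. Kasten and S. Kritchman, Frequency bias in neural networks for input of non-uniform density, arXiv:2003.04560.

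[11] H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations II, Arch. Rational Mech. Anal. 17 (1964).

[12] A. Aggarwal and J. Alman, Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation, arXiv:2205.06249.

[13] L. Hörmander and R. Sigurdsson, Growth properties of plurisubharmonic functions related to Fourier–Laplace transforms, J. Geom. Anal. 8 (1998).

[14] E. Bedford and B. A. Taylor, The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$, Trans. Amer. Math. Soc. 294 (1986).

[15] R. Berman, Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$, Indiana Univ. Math. J. 58 (2009).

[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[17] A. Cohen, Fractal uncertainty in higher dimensions, arXiv:2305.05022.

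[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[19] C. O. Kiselman, The partial Legendre transformation for plurisubharmonic functions, Invent. Math. 49 (1978).

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
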